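\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Koz}{\mathbf{Koz}}
\newcommand{\KP}{\mathbf{K}_{\sharp}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Li}{\mathbb{L}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\Shut}{\mathit{Shut}}
\newcommand{\Bad}{\mathit{Bad}}

\title{An Exponential Lower Bound on the Number of Variables\\
in Kozen Proofs of Flat Fixpoint Validities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
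\maketitle

\begin{abstract}
A formula of a flat modal fixpoint logic can be written with one fixpoint
variable. This paper determines, up to a constant factor in the exponent, how
many fixpoint variables are needed in the worst case to prove such a formula in
Kozen's axiom system for the modal $\mu$-calculus.

First, for each $n\geq 7$ we construct a valid formula of length $O(n)$, with one
modality and one flat connective, every derivation of which uses more than
$2^{n-7}$ fixpoint variables in a single formula. Derivations may reuse
variables and may nest and alternate fixpoints freely. It follows that no
fragment with a bounded, positive number of variables proves all flat
validities. It also follows that if auxiliary connectives with Park induction
are to replace the subset-construction rules of Santocanale and Venema, then in
the worst case they must be defined by exponentially many simultaneous
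equations.

Second, we show that $2^{\ell}$ variables suffice to prove every valid
one-variable sentence of length $\ell$.

\smallskip\noindent
\textbf{Keywords.} flat fixpoint logic, modal $\mu$-calculus, incompleteness,
variable hierarchy, subset construction, modal algebra
\end{abstract}

\section{Introduction}

Choose a set $\Gamma$ of modal formulas $\gamma(x,\vec p)$, positive in $x$, and
add to basic modal logic a connective $\sharp_\gamma(\vec p)$ for each least
fixpoint $\mu x.\gamma(x,\vec p)$. The result is a \emph{flat modal fixpoint
logic}. Computation tree logic and the logic of common knowledge are familiar
examples. All these logics lie in the fragment of the modal $\mu$-calculus with
a single fixpoint variable. We ask how many variables it takes to \emph{prove}
their validities.

Santocanale and Venema~\cite{SV} obtained two completeness theorems for flat
logics. The first concerns the Kozen--Park system $\KP(\Gamma)$, which says only
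that each $\sharp_\gamma$ is a least prefixpoint. This system is complete when
the formulas in $\Gamma$ are \emph{untied}, a restriction on their conjunctions.
The second covers every $\Gamma$, but uses a larger system $\KP^{+}(\Gamma)$. Its
additional rules come from the subset construction of Arnold and
Niwi\'nski~\cite{AN}, and perform a simultaneous induction on exponentially many
variables. Schr\"oder and Venema~\cite{ScV} extended the completeness of the
Kozen--Park rules to coalgebraic logics, again under restrictions on $\Gamma$.
Whether $\KP(\Gamma)$ is always complete was asked in~\cite[\S5]{SV}, and again
by Enqvist~\cite{Enq}.

There is a wide range of systems between one variable and exponentially many.
One could keep Park induction as the only fixpoint rule, and allow proofs to
mention auxiliary fixpoints of a few simultaneous equations, or nested fixpoints
in a few variables. All such proofs can be carried out in Kozen's
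system~\cite{Koz}, so we measure them there.

\begin{definition}\label{d:koz}
The system $\Koz$ derives sentences of the modal $\mu$-calculus. It has the
axioms and rules of the modal logic $\mathbf K$, including substitution of
sentences for proposition letters, together with the axiom and the rule
\[
\theta[\mu x.\theta/x]\to\mu x.\theta
\qquad\qquad
\frac{\theta[\psi/x]\to\psi}{\mu x.\theta\to\psi}\,.
\]
The \emph{width} of a formula is the largest number of fixpoint variables that
occur free in one of its subformulas. The width of a derivation is the largest
width of a sentence in it.
\end{definition}

A formula written with $k$ variable names has width at most $k$, however often
the names are reused. By Walukiewicz's theorem~\cite{Wal}, every valid sentence
has a derivation of some width. Our main result, Theorem~\ref{t:lower}, provides
valid sentences $\varphi_n$ ($n\geq7$) of width $1$ and length $O(n)$ such that
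\begin{center}
every derivation of $\varphi_n$ in $\Koz$ has width greater than $2^{n-7}$.
\end{center}
The sentence $\varphi_n$ uses one modality and one flat connective
$\sharp_{\gamma_n}$, where $\gamma_n$ has $n+3$ parameters and modal depth~$7$.
The exponential order is correct, since by Theorem~\ref{t:upper}
\begin{center}
every valid sentence of width $1$ and length $\ell$ has a derivation of width at
most $2^{\ell}$.
\end{center}
So, for systems based on Park induction, the exponential number of variables in
the subset construction is unavoidable in the worst case. The first instance of
the lower bound already shows that $\KP(\Gamma)$ is incomplete whenever
$\gamma_7\in\Gamma$.

The proof of the lower bound has three parts. We start from a game on finite
trees in which the legality of a move depends on comparing two $n$-bit labels
that lie a few steps apart. A short formula can verify that a player wins,
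provided that the results of these comparisons are supplied at certain leaves.
The connective $\sharp_{\gamma_n}$ reads each such result as the outcome of a
further game, and $\varphi_n$ says that no game is verified as a win for both
players. Next, a counting argument shows that sentences of small width cannot
determine the winner unaided. Finally we turn this failure into a modal algebra
that has all fixpoints of small width and refutes $\varphi_n$. In this algebra a
sequence of games won by one player and a sequence won by the other have the
same limit.

The closest earlier work on the number of variables concerns expressive power.
Berwanger, Gr\"adel and Lenzi~\cite{BGL} proved that the variable hierarchy of
the $\mu$-calculus is strict, and Belkhir and Santocanale~\cite{BS} proved that
the corresponding hierarchy over complete lattices is infinite. Our counting
argument is a result of this kind for finite trees, and it borrows
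from~\cite{BGL} the idea of masking modal subformulas by extra successors.
Expressiveness alone does not bound the width of proofs, since $\varphi_n$
itself has one variable. Passing from proofs to separating formulas is in the
spirit of feasible interpolation~\cite{Kra}. In first-order logic, Hirsch,
Hodkinson and Maddux~\cite{HHM} showed that the number of variables needed to
prove a valid three-variable sentence can be any number from four on.

On the algebraic side, taking fixpoints within a field of admissible sets is a
known device~\cite{AKM}. Santocanale~\cite{San} constructed algebras with least
fixpoints that have no completion, but such algebras need not refute any valid
formula. We know of no published lower bound on the width of derivations in
$\Koz$. Our upper bound combines familiar methods: the subset construction as
used in~\cite{San,SV}, the finite canonical model of Kozen and Parikh~\cite{KoP},
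and the breakpoints of Miyano and Hayashi~\cite{MH}.

\paragraph{Overview of the paper.}
Section~\ref{s:prel} fixes notation. Section~\ref{s:conn} defines the games and
the sentences $\varphi_n$, and proves that these are valid.
Section~\ref{s:main} states the two bounds and their consequences. The lower
bound is proved in Sections~\ref{s:games} and~\ref{s:alg}, and the upper bound
in Section~\ref{s:upper}.

\section{Preliminaries}\label{s:prel}

\subsection*{Formulas}

We distinguish proposition letters $p$ from fixpoint variables $x$, and work in
negation normal form:
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid x\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu x.\varphi\mid
\nu x.\varphi .
\]
A \emph{sentence} has no free variables. Its negation is obtained by
dualization, which preserves width. The \emph{length} of a formula is the number
of nodes of its syntax tree. A \emph{modal subformula} is a subformula of the
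form $\Diamond\alpha$ or $\Box\alpha$. We shall often use the following fact:
substituting sentences of width at most $k$ for letters or free variables in a
formula of width at most $k$ gives a formula of width at most $k$. In
particular, reading $\sharp_\gamma(\vec\psi)$ as $\mu x.\gamma(x,\vec\psi)$
turns flat formulas into sentences of width at most~$1$.

\subsection*{Modal algebras with fixpoints of bounded width}

A modal algebra is a Boolean algebra with an operation $\Diamond$ that preserves
finite joins. As usual, $\Box=\neg\Diamond\neg$.

\begin{definition}
Let $k\geq1$. Interpret formulas in a modal algebra $\A$ by induction, reading
$\mu$ as the least prefixpoint in $\A$ and $\nu$ as the greatest postfixpoint in
$\A$. We call $\A$ a \emph{$k$-algebra} if these elements exist for all formulas
of width at most $k$ and all values in $\A$ of their letters and free variables.
\end{definition}

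\begin{lemma}\label{l:alg}
\begin{enumerate}
\item A sentence with a derivation of width at most $k$ takes the value $\top$
in every $k$-algebra, under every valuation.
\item The sentences of width at most $k$, modulo equivalence derivable in width
at most $k$, form a $k$-algebra $\Li_k$. In it each sentence denotes its own
class when the letters do.
\item Let $\sigma_1,\dots,\sigma_m$, with $m\leq k$, be fixpoint-free formulas in
the variables $y_1,\dots,y_m$, with letters interpreted in a $k$-algebra $\A$.
Then the induced map $\A^m\to\A^m$ has a least prefixpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Interpretations are monotone in the variables, commute with substitution, and
send negation to complement. Part~1 follows by induction on derivations. For
part~2, show by induction on formulas that interpretation in $\Li_k$ is given by
substitution. The case of $\mu$ is the axiom and rule of Definition~\ref{d:koz},
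and the case of $\nu$ follows by negation. Part~3 is Beki\v{c}'s elimination
procedure~\cite{AN}: substitute $\mu y_m.\sigma_m$ for $y_m$ in the other
formulas, and repeat. Only the variables $y_1,\dots,y_m$ ever occur, so all the
required fixpoints exist.
\end{proof}

\subsection*{Locality}

Fix a Kripke model and a sentence $\chi$ in which no variable is bound twice.
The \emph{canonical valuation} $\kappa$ assigns to each variable the truth set of
the fixpoint formula that binds it; it is defined from the outermost binder
inwards. We evaluate subformulas of $\chi$ under $\kappa$. For a subformula $s$
and points $u,u'$, write
\begin{itemize}
\item $u\sim_s u'$ if $u$ and $u'$ agree on all letters and all modal
subformulas of $s$;
\item $u\approx_s u'$ if they agree on all subformulas of $s$.
\end{itemize}
The next lemma does not assume that variables are guarded.

\begin{lemma}\label{l:local}
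If $u\sim_s u'$ and $u,u'$ agree on the free variables of $s$, then
$u\approx_s u'$.
\end{lemma}

\begin{proof}
Let $s_u$ be the monotone Boolean function of the variables obtained from $s$ by
replacing literals and maximal modal subformulas by their truth values at $u$,
and computing fixpoints in $\{0,1\}$. For a valuation $\lambda$, let
$\lambda(u)$ be the truth values of the variables at $u$. We claim:
\[
\text{if $\lambda\leq\kappa$ and $u\in\|s\|_\lambda$, then $s_u(\lambda(u))=1$.}
\]
We use induction on $s$. The modal case holds by monotonicity, and the atomic
and Boolean cases are clear. Let $s$ be $\mu x.s'$ or $\nu x.s'$, and let
$u\in Y=\|s\|_\lambda$. Note that $Y\subseteq\kappa(x)$. In the case of $\nu$ we
have $u\in\|s'\|_{\lambda[x:=Y]}$, so $s'_u$, as a function of $x$, sends $1$ to
$1$. In the case of $\mu$, the set $Y'=Y\setminus\{u\}$ is not a prefixpoint,
although $\|s'\|_{\lambda[x:=Y']}\subseteq Y$. Hence
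$u\in\|s'\|_{\lambda[x:=Y']}$, and $s'_u$ sends $0$ to $1$. This proves the claim.

Dually, $\lambda\geq\kappa$ and $u\notin\|s\|_\lambda$ imply
$s_u(\lambda(u))=0$. So the truth value of $s$ at $u$ is $s_u(\kappa(u))$, and
under the hypotheses of the lemma $u$ and $u'$ agree on $s$. If $s$ begins with
a binder, they therefore agree on the variable it binds. Thus the hypotheses
pass to the immediate subformulas of $s$, and we conclude by induction.
\end{proof}

\section{The connective $\sharp_{\gamma_n}$}\label{s:conn}

Fix $n\geq1$ and the set of letters $P=\{g,e_0,e_1,p_1,\dots,p_n\}$. A
\emph{label} is a subset of $\{p_1,\dots,p_n\}$, so there are $N=2^n$ labels. A
\emph{tree} is a finite rooted tree whose nodes carry subsets of $P$. We regard
it as a Kripke model under the child relation, and identify a node with the
subtree below it.

\subsection*{Arenas and games}

\begin{definition}
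\emph{Arenas} are defined inductively. The root of an arena is an
\emph{or-node}; it carries $g$ and a label. Its children are \emph{and-nodes},
each carrying only a label. The children of an and-node are finitely many
arenas, possibly none, together with $n+1$ leaves called \emph{exits}, which
carry
\[
\{e_1\},\ \{e_0,p_1\},\ \dots,\ \{e_0,p_n\}.
\]
Let $t$ be an arena whose root has label $B$. Its \emph{value} $\val(t)$ is the
set of labels of those children $z$ of the root such that $B\in\val(t')$ for
every arena $t'$ that is a child of $z$.

Given a label $B$ and an arena $t$, the \emph{game} $G(B,t)$ consists of an
or-node with label $B$, whose only child is an and-node with empty label, whose
only child is $t$. This top and-node has no exits. The \emph{outcome} of the
game is $1$ if $B\in\val(t)$, and $0$ otherwise.
\end{definition}

In a game, each and-node other than the top one has an or-node three steps above
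it, which we call its \emph{key}. An and-node is \emph{open} if it is the top
one or has the same label as its key. Say that an or-node is \emph{won} if some
open child of it is won, and that an and-node is \emph{won} if all or-nodes
among its children are won. By induction, an arena $t'$ whose grandparent has
label $B'$ is won iff $B'\in\val(t')$. So the root of a game is won iff the
outcome is $1$.

Each exit of an and-node $z$ in a game has an \emph{answer}, which is $0$ or $1$.
\begin{itemize}
\item The exit $\{e_1\}$ has answer $0$ iff $z$ is open.
\item The exit $\{e_0,p_r\}$ has answer $0$ iff $z$ and its key agree on $p_r$.
\end{itemize}
The answers are not written on the tree.

\subsection*{The formulas}

Write $\langle\alpha\rangle\psi$ for $\Diamond(\alpha\wedge\psi)$ and
$[\alpha]\psi$ for $\Box(\alpha\to\psi)$, and put $p^1=p$ and $p^0=\neg p$. Below,
$r$ ranges over $1,\dots,n$ and $b$ over $0,1$.

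\begin{definition}\label{d:gamma}
We define
\begin{align*}
E_0&=\neg g\wedge x, & \Open&=[e_1]E_0,\\
E_1&=[g]x\wedge[g]\Box[e_0]\bot, &
\Shut&=\textstyle\bigvee_r\langle e_0\wedge p_r\rangle E_1,
\end{align*}
and then
\begin{align*}
\Phi_1&=\Diamond(\Open\wedge[g]x)\ \wedge\
\bigwedge_{r,b}\Big(p_r^b\to\Box[g]\Box\big(p_r^{1-b}\to\langle e_1\rangle E_1\big)\Big),\\
\Phi_0&=\Box(\Shut\vee E_0)\ \wedge\
\bigwedge_{r,b}\Big(p_r^b\to\Box[g]\Box\big(p_r^{b}\to[e_0\wedge p_r]E_0\big)\Big),\\
\gamma_n&=(g\wedge\Phi_1)\vee(\neg g\wedge\langle g\rangle\Phi_0),\\
\varphi_n&=\neg\big((E_0\wedge E_1)[\mu x.\gamma_n/x]\big).
\end{align*}
\end{definition}

The formula $\gamma_n$ is positive in $x$, and $\varphi_n$ has width $1$ and
length $O(n)$. Informally, an exit that satisfies $E_b$ announces the answer
$b$. The formula $\Phi_1$ verifies that an or-node is won, using the
$e_1$-exits, and $\Phi_0$ verifies that it is not won, using the $e_0$-exits. In
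each, the first conjunct relies on announcements, and the second checks the
announcements at those and-nodes whose key is the current node.

\begin{proposition}\label{p:valid}
The sentence $\varphi_n$ is valid.
\end{proposition}

\begin{proof}
In a Kripke model, let $Y_\alpha=\bigcup_{\beta<\alpha}\gamma_n(Y_\beta)$ be the
ordinal approximants of $\mu x.\gamma_n$. Consider the condition
\[
\Bad=E_0\wedge[g]x\wedge[g]\Box\neg(\Open\wedge\Shut).
\]
For any value of $x$ it follows from $E_0\wedge E_1$, because $[e_0]\bot$
excludes $\Shut$. So it suffices to show that no point satisfies $\Bad$ when $x$
is an approximant.

Suppose that $z$ satisfies $\Bad$ for $x=Y_\alpha$, with $\alpha$ least possible.
Since $z\in Y_\alpha$ and $g$ fails at $z$, some successor $u$ of $z$ satisfies
$g\wedge\Phi_0$ at an earlier stage. By $[g]x$ we have $u\in Y_\alpha$, so $u$
also satisfies $\Phi_1$ at an earlier stage. Let $\beta<\alpha$ be the larger of
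the two stages, and from now on read $x$ as $Y_\beta$.

By $\Phi_1$, some successor $z'$ of $u$ satisfies $\Open\wedge[g]x$. The formula
$\Open\wedge\Shut$ fails at $z'$ at stage $\alpha$, and so by monotonicity at
stage $\beta$. Hence $\Phi_0$ gives $E_0$ at $z'$. By minimality $z'$ does not
satisfy $\Bad$. So some successor $z''$ of a $g$-successor of $z'$ satisfies
$\Open$ and, for some $r$, also $\langle e_0\wedge p_r\rangle E_1$.

If $u$ and $z''$ agree on $p_r$, then $\Phi_0$ gives $[e_0\wedge p_r]E_0$ at
$z''$. If they disagree, then $\Phi_1$ gives $\langle e_1\rangle E_1$ at $z''$,
where $[e_1]E_0$ holds as well. In both cases some successor of $z''$ satisfies
$E_0\wedge E_1$, and hence $\Bad$. This contradicts the choice of $\alpha$.
\end{proof}

\section{Lower and upper bounds}\label{s:main}

We can now state the two main results.

\begin{theorem}\label{t:lower}
Let $n\geq7$. Every derivation in $\Koz$ of the valid sentence $\varphi_n$ has
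width greater than $2^{n-7}$.
\end{theorem}

\begin{theorem}\label{t:upper}
Every valid sentence of width at most $1$ and length $\ell$ has a derivation in
$\Koz$ of width at most $2^\ell$.
\end{theorem}

By Lemma~\ref{l:alg}(1), Theorem~\ref{t:lower} follows from an algebraic
statement.

\begin{theorem}\label{t:algebra}
Let $n\geq7$ and $k=2^{n-7}$. There is a $k$-algebra in which $\varphi_n$ takes a
value other than $\top$.
\end{theorem}

Its proof goes through the following steps.
\begin{enumerate}
\item Finitely many sentences of width at most $k$ never determine the outcome
of a game (Proposition~\ref{p:games}).
\item From a sequence of pairs of games witnessing this we build a modal algebra
$\A$, and show that it is a $k$-algebra (Proposition~\ref{p:kalg}).
\item In $\A$, the formulas $E_0$ and $E_1$ have a nonzero meet when $x$ is read
as $\mu x.\gamma_n$ (Section~\ref{s:refute}).
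\end{enumerate}

Before giving the proof we draw the consequences for flat logics. Let $\Delta$ be
any set of finite systems of equations $y_i=\sigma_i(\vec y,\vec p)$, where the
$\sigma_i$ are basic modal formulas positive in $\vec y$. For each system
introduce connectives $\sharp_i(\vec p)$ for the components of its least
solution. Let $\KP(\Delta)$ extend $\mathbf K$ with the axioms
$\sigma_i(\vec\sharp(\vec p),\vec p)\to\sharp_i(\vec p)$, and with the rule that
infers each $\sharp_i(\vec p)\to y_i$ from all the premises
$\sigma_j(\vec y,\vec p)\to y_j$. When every system has one equation, this is the
system $\KP(\Gamma)$ of~\cite{SV}.

\begin{corollary}
Let $n\geq7$, and let $\Delta$ contain the equation $x=\gamma_n$. If
$\KP(\Delta)$ proves $\varphi_n$, then some system in $\Delta$ has more than
$2^{n-7}$ equations. In particular, $\KP(\Gamma)$ is incomplete for every set
$\Gamma$ that contains $\gamma_7$.
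\end{corollary}

\begin{proof}
If all systems have at most $2^{n-7}$ equations, then by Lemma~\ref{l:alg}(3) the
algebra of Theorem~\ref{t:algebra} is a model of $\KP(\Delta)$.
\end{proof}

\begin{remark}
Adding finitely many valid sentences to $\Koz$ as axioms does not remove the
lower bound. By~\cite{Wal} they all have derivations of some width $k_0$, so
Theorem~\ref{t:lower} holds for the extended system as soon as
$2^{n-7}\geq k_0$. Further modalities do not help either, as we may interpret the
extra diamonds by the constant map~$\bot$.
\end{remark}

\section{Indistinguishable games}\label{s:games}

In this section and the next, $n\geq7$ and $k=2^{n-7}=N/128$.

\begin{proposition}\label{p:games}
For every finite set of sentences over $P$ of width at most $k$, there are a game
with outcome $0$ and a game with outcome $1$ whose roots agree on all of them.
\end{proposition}

Let $\chi$ be the conjunction of the sentences, renamed so that no variable is
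bound twice. Its width is at most $k$. We use the relations $\sim_s$ and
$\approx_s$ on the Kripke model of all trees, in which the successors of a tree
are the children of its root.

\begin{definition}
Let $s$ be a subformula of $\chi$. An \emph{$s$-family} consists of a set $S$ of
at least $3N/4$ labels, and arenas $t_X$ for $X\subseteq S$, such that
$\val(t_X)=X$ and $t_X\sim_s t_{X'}$ for all $X,X'\subseteq S$.
\end{definition}

\begin{lemma}\label{l:family}
For every subformula $s$ of $\chi$ there is an $s$-family.
\end{lemma}

\begin{proof}
We use induction on $s$. If $s$ is a constant, a literal or a variable, let $S$
be the set of all labels. Give $t_X$ a root with empty label and, for each
$A\in X$, one child with label $A$ that has only exits below it.

Otherwise let $s_1,s_2$ be the immediate subformulas of $s$, with $s_1=s_2$ if
there is only one. Take an $s_i$-family $(S_i,(t^i_X))$ for $i=1,2$, and put
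$S_0=S_1\cap S_2$. Then $|S_0|\geq N/2$. For a label $A$ and
$X_1,X_2\subseteq S_0$, let $z_A(X_1,X_2)$ be the and-node with label $A$ whose
children are $t^1_{X_1}$, $t^2_{X_2}$ and the exits. Call $B\in S_0$ \emph{good
for} $A$ if there are subsets $X_1,X_2$ of $S_0$ that contain $B$, and subsets
$X_1',X_2'$ of $S_0$ that do not, such that
\begin{equation}\label{e:good}
z_A(X_1',X_2)\ \approx_{s_1}\ z_A(X_1,X_2)\ \approx_{s_2}\ z_A(X_1,X_2').
\end{equation}

\medskip\noindent\emph{Claim.} For each $A$, at most $16k$ elements of $S_0$ are
not good for $A$.

\medskip
Let $R$ be the set of these elements. For $X_1,X_2\subseteq R$, let the
\emph{$i$-th colour} of $(X_1,X_2)$ list the truth values of the free variables
of $s_i$ at the two nodes $t^i_{X_i}$ and $z_A(X_1,X_2)$. It takes at most $4^k$
values. Suppose that $(X_1,X_2)$ and $(X_1',X_2)$ have the same first colour.
Lemma~\ref{l:local} gives $t^1_{X_1}\approx_{s_1}t^1_{X_1'}$. The other children
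of the two and-nodes are the same, so $z_A(X_1,X_2)\sim_{s_1}z_A(X_1',X_2)$. A
second application of the lemma gives the left half of~\eqref{e:good}. The second
colour governs the right half in the same way.

Let $K_1$ be the class of all $X_1'\subseteq R$ such that $(X_1',X_2)$ has the
same first colour as $(X_1,X_2)$, and let $I_1=\bigcap K_1$. Define $K_2$ and
$I_2$ symmetrically. No element of $R$ is good for $A$, so
\[
X_1\cap X_2\subseteq I_1\cup I_2 .
\]
Now choose $X_1,X_2\subseteq R$ independently and uniformly at random. For fixed
$X_2$ there are at most $4^k$ classes $K_1$, and each satisfies
$|K_1|\cdot2^{|I_1|}\leq2^{|R|}$. So the expectation of $2^{|I_1|}$ is at most
$4^k$, and by convexity that of $|I_1|$ is at most $2k$. The same holds for
$|I_2|$. The expectation of $|X_1\cap X_2|$ is $|R|/4$. Hence $|R|/4\leq4k$, which
proves the Claim.

\medskip
There are thus at most $16kN$ pairs $(A,B)$ with $B\in S_0$ not good for $A$. So
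we can fix $B\in S_0$ that is good for all but at most $32k=N/4$ labels. Let $S$
be the set of labels for which $B$ is good, and for each $A\in S$ fix sets as
in~\eqref{e:good}. For $X\subseteq S$, the arena $t_X$ has a root with label $B$
and the following children:
\begin{itemize}
\item $z_A(X_1',X_2)$ and $z_A(X_1,X_2')$, for every $A\in S$;
\item $z_A(X_1,X_2)$, for every $A\in X$.
\end{itemize}
Exactly the children of the second kind contribute to the value, so
$\val(t_X)=X$.

A modal subformula of $s$ is $\Diamond\alpha$ or $\Box\alpha$, with $\alpha$ a
subformula of $s_1$ or of $s_2$. By~\eqref{e:good}, each child of the second kind
agrees on $\alpha$ with a child of the first kind. So the set of truth values
that $\alpha$ takes on the children of the root does not depend on $X$. Hence
$t_X\sim_s t_{X'}$ for all $X,X'\subseteq S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:games}]
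Take a $\chi$-family and any $B\in S$. The games $G(B,t_\emptyset)$ and $G(B,t_S)$
have outcomes $0$ and $1$. Since $\chi$ has no free variables,
Lemma~\ref{l:local} gives $t_\emptyset\approx_\chi t_S$. Applying the lemma to
the top and-nodes, and then to the roots, gives
$G(B,t_\emptyset)\approx_\chi G(B,t_S)$.
\end{proof}

\section{An algebra that refutes $\varphi_n$}\label{s:alg}

Enumerate the sentences over $P$ of width at most $k$. By
Proposition~\ref{p:games} we can choose, for every $i\geq1$, games $T_{0,i}$ and
$T_{1,i}$ with outcomes $0$ and $1$ that agree on the first $i$ sentences.

We also fix an \emph{idempotent} ultrafilter on the positive integers. For a
function $f$ with finite range, let $\lim_i f(i)$ be the value that $f$ takes on
a member of the ultrafilter. Idempotence means that
\begin{equation}\label{e:idem}
\lim_i\lim_{i'}f(i+i')=\lim_i f(i)
\end{equation}
for all such $f$. Such ultrafilters exist by the Ellis--Numakura lemma,
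see~\cite{HS}. They are nonprincipal, so finitely many values of $f$ may be left
undefined. Limits commute with all operations on finite sets.

\subsection{The algebra}

Our set of \emph{tags} is
\[
V=\{v^0_m,v^1_m\mid m\geq0\}\cup\{w_m\mid m\in\mathbb Z\}.
\]
We identify subsets of $V$ with their characteristic functions. For
$c\subseteq V$ and $m\in\mathbb Z$, put $\hat c^{\,j}(m)=\lim_i c(v^j_{m+i})$.

\begin{definition}
A set $c\subseteq V$ is \emph{admissible} if
$c(w_m)=\hat c^{\,0}(m)=\hat c^{\,1}(m)$ for all $m\in\mathbb Z$. The admissible
sets form a Boolean subalgebra $\C$ of $\Pow(V)$.
\end{definition}

From now on an \emph{exit} is any node that carries $e_0$ or $e_1$. Let $\T$ be
the Kripke model of all trees in which every exit is a leaf, does not carry $g$,
and is given a tag from $V$. As before, the successors of a tree are the children
of its root.

Write $T_{j,i}[u_0,u_1,u]$ for the game $T_{j,i}$ tagged as follows: an
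$e_j$-exit with answer $b$ gets the tag $u_b$, and every $e_{1-j}$-exit gets the
tag $u$. To each tag $v$ we attach trees $t_i(v)\in\T$, for $i\geq1$:
\[
t_i(v^j_{m+1})=T_{j,i}[v^0_m,v^1_m,w_m],\qquad
t_i(w_{m+1})=T_{0,i}[w_m,w_m,w_m].
\]
The tree $t_i(v^0_0)$ is a single node carrying $\{g\}$. The tree $t_i(v^1_0)$ is
a node carrying $\{g\}$ with one child, a leaf that carries no letter. For
$Y\subseteq\T$, define $\rho(Y)\subseteq V$ by
\[
\rho(Y)(v)=\lim_i Y(t_i(v)).
\]
Then $\rho$ is a Boolean homomorphism from $\Pow(\T)$ to $\Pow(V)$.

A \emph{term} is a formula $\theta(\vec x,\vec q)$ of width at most $k$, built
from the letters in $P$ and from further letters $\vec q$, called
\emph{parameters}, which occur only unnegated. Parameters do not count towards
the width. A term is \emph{closed} if it has no free variables. For
$\vec Y\in\Pow(\T)^{\vec x}$ and $\vec c\in\Pow(V)^{\vec q}$, let
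$\theta^\circ(\vec Y,\vec c)$ be the ordinary truth set of $\theta$ in $\T$, where
$q$ holds exactly at the exits whose tag lies in $c_q$. This set is monotone in
$\vec Y$ and $\vec c$.

\begin{definition}
The algebra $\A$ consists of the sets $\psi^\circ(\vec c)$, with $\psi$ a closed
term and $\vec c$ a tuple of admissible sets. Its diamond is
\[
\Diamond^{\A}Y=\{t\mid t\text{ has a child in }Y\}\ \cup\
\{t\mid t\text{ is an exit with tag in }\rho(Y)\}.
\]
\end{definition}

Substitution of closed terms shows that $\theta^\circ(\vec Y,\vec c)\in\A$
whenever $\vec Y$ lies in $\A$ and $\vec c$ in $\C$. Clearly $\A$ is closed under
finite unions and intersections. To define the complement of
$\psi^\circ(\vec c)$, negate $\psi$, replace each $\neg q$ by
$(\neg e_0\wedge\neg e_1)\vee q$, and complement each $c_q$ in $V$. The operation
$\Diamond^{\A}$ preserves finite unions. So $\A$ is a modal algebra once we know
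that $\rho$ maps $\A$ into $\C$, which is part of the next lemma.

\subsection{Existence of fixpoints}

We do not assume that $\C$ is complete. To find fixpoints in it, we extend the
relevant maps to the complete lattice $\Pow(V)$ while keeping their values
admissible.

\begin{definition}
A monotone map $h:\A^{\vec x}\to\C^{\vec q}$ is \emph{smooth} if, for every tuple
$\vec\psi$ of closed terms with parameters $\vec q\,'$, the map
$\vec d\mapsto h(\vec\psi^{\,\circ}(\vec d))$ on $\C^{\vec q\,'}$ extends to a
monotone map $\Pow(V)^{\vec q\,'}\to\C^{\vec q}$.
\end{definition}

\begin{lemma}\label{l:smooth}
The map $\rho$ sends $\A$ into $\C$, and it is smooth.
\end{lemma}

\begin{proof}
Let $\psi(\vec q)$ be a closed term. We construct a monotone map
$H:\Pow(V)^{\vec q}\to\C$ such that $H(c)=\rho(\psi^\circ(c))$ for all
$c\in\C^{\vec q}$. This proves both statements. We regard a tuple $c$ as a map
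$V\to\{0,1\}^{\vec q}$.

For $a_0,a_1,a\in\{0,1\}^{\vec q}$, evaluate $\psi$ at the root of $T_{j,i}$,
giving the parameters the truth values $a_b$ at the $e_j$-exits with answer $b$,
the values $a$ at the other exits, and the value $0$ elsewhere. Let
$f_j(a_0,a_1,a)$ be the limit over $i$ of the result. The functions $f_0,f_1$ are
monotone, and
\begin{equation}\label{e:compat}
f_0(a,a,a')=f_1(a',a',a).
\end{equation}
Indeed, on both sides all $e_0$-exits get $a$ and all $e_1$-exits get $a'$. So
each parameter can be replaced by one of $\bot$, $e_0$, $e_1$ and $e_0\vee e_1$.
This turns $\psi$ into a sentence over $P$ of width at most $k$, on which
$T_{0,i}$ and $T_{1,i}$ agree for all large $i$.

We glue the two functions into one monotone function:
\[
F(a_0,a_1;a_0',a_1')=f_0(a_0,a_1,a_0'\wedge a_1')\ \vee\
f_1(a_0',a_1',a_0\wedge a_1).
\]
If $a_0'=a_1'=a'$, then by~\eqref{e:compat} the second disjunct equals
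$f_0(a_0\wedge a_1,a_0\wedge a_1,a')$, which lies below the first. Together with
the symmetric case, this gives
\begin{equation}\label{e:glue}
F(a_0,a_1;a,a)=f_0(a_0,a_1,a),\qquad F(a,a;a_0,a_1)=f_1(a_0,a_1,a).
\end{equation}

For an arbitrary $c$, abbreviate the pair $(c(v^0_m),c(v^1_m))$ by $c_m$, and the
pair $(\hat c^{\,0}(m),\hat c^{\,1}(m))$ by $\hat c_m$. Define
\[
H(c)(v^0_{m+1})=F(c_m;\hat c_m),\quad
H(c)(v^1_{m+1})=F(\hat c_m;c_m),\quad
H(c)(w_{m+1})=F(\hat c_m;\hat c_m).
\]
Let $H(c)(v^j_0)$ be the truth value of $\psi$ at $t_i(v^j_0)$. This tree has no
exits, so the value depends neither on $i$ nor on $c$. The map $H$ is monotone.
If $c$ is admissible, then $\hat c_m=(c(w_m),c(w_m))$, and~\eqref{e:glue} gives
$H(c)=\rho(\psi^\circ(c))$.

Finally, let $c$ be arbitrary. We have $\lim_i c_{m+i}=\hat c_m$ by definition,
and $\lim_i\hat c_{m+i}=\hat c_m$ by~\eqref{e:idem}. Hence, for both values of
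$j$,
\[
\lim_i H(c)(v^j_{m+1+i})=F(\hat c_m;\hat c_m)=H(c)(w_{m+1}).
\]
So $H(c)$ is admissible.
\end{proof}

\begin{proposition}\label{p:kalg}
$\A$ is a $k$-algebra.
\end{proposition}

\begin{proof}
Fix values in $\A$ for all letters. We prove by induction on formulas
$\varphi(\vec x)$ of width at most $k$ that the interpretation $\varphi^{\A}$
exists and has the form
\begin{equation}\label{e:nf}
\varphi^{\A}(\vec Y)=\theta^\circ(\vec Y,h(\vec Y)),
\end{equation}
where $h$ is smooth and $\theta(\vec x,\vec q)$ is a term all of whose free
variables are free in $\varphi$.

A variable needs no parameters. A constant or a literal denotes an element
$\psi^\circ(\vec c)$ of $\A$, and we take $\theta=\psi$ and $h$ constant. For a
conjunction or disjunction, combine the two terms using disjoint parameters, and
pair the two maps.

\smallskip\noindent\emph{Modalities.}
Suppose that $\varphi$ satisfies~\eqref{e:nf}. For $\Diamond\varphi$ and
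$\Box\varphi$ take the terms
\[
\Diamond\theta\vee q\qquad\text{and}\qquad
\Box\theta\wedge\big((\neg e_0\wedge\neg e_1)\vee q\big),
\]
where $q$ is a new parameter with value
$h_q(\vec Y)=\rho(\theta^\circ(\vec Y,h(\vec Y)))$. This map is monotone, and we
check that it is smooth. Given closed terms $\vec\psi$, with parameters disjoint
from $\vec q$, let $H_1(\vec d)$ extend $h(\vec\psi^{\,\circ}(\vec d))$.
Lemma~\ref{l:smooth}, applied to the closed term $\theta[\vec\psi/\vec x]$, gives
an extension $H_2(\vec d,\vec c)$ of
$\rho(\theta^\circ(\vec\psi^{\,\circ}(\vec d),\vec c))$. Then
$H_2(\vec d,H_1(\vec d))$ is the required extension for $h_q$.

\smallskip\noindent\emph{Fixpoints.}
Suppose that $\varphi(x,\vec x)$ satisfies~\eqref{e:nf}, and let $\eta$ be the
term $\mu x.\theta$. For $\vec Y$ in $\A$ define a monotone map on $\C^{\vec q}$ by
\[
\Psi_{\vec Y}(\vec c)=h\big(\eta^\circ(\vec Y,\vec c),\vec Y\big).
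\]
We first show that it has a least prefixpoint. Let $\vec\psi$ be closed terms with
parameters disjoint from $\vec q$. Smoothness of $h$, applied to the closed terms
$\eta[\vec\psi/\vec x]$ and $\vec\psi$, gives a monotone map $H(\vec c,\vec d)$. It
is defined on arbitrary subsets of $V$, takes values in $\C^{\vec q}$, and equals
$\Psi_{\vec\psi^{\,\circ}(\vec d)}(\vec c)$ on admissible arguments. Let
$H'(\vec d)$ be the least fixpoint of $H(-,\vec d)$ in the complete lattice
$\Pow(V)^{\vec q}$. It is monotone in $\vec d$, and it is admissible because it is
a value of $H$. For admissible $\vec d$ it is therefore the least prefixpoint of
$\Psi_{\vec\psi^{\,\circ}(\vec d)}$ in $\C^{\vec q}$.

Every $\vec Y$ in $\A$ has the form $\vec\psi^{\,\circ}(\vec d)$. So $\Psi_{\vec Y}$
has a least prefixpoint $h'(\vec Y)$, which is a fixpoint. The map $h'$ is
monotone because $\Psi$ is monotone in $\vec Y$, and the maps $H'$ show that it is
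smooth.

It remains to check that $Y^*=\eta^\circ(\vec Y,h'(\vec Y))$ is the least
prefixpoint of $\varphi^{\A}(-,\vec Y)$ in $\A$. We have
$h(Y^*,\vec Y)=h'(\vec Y)$, and so
\[
\varphi^{\A}(Y^*,\vec Y)=\theta^\circ(Y^*,\vec Y,h'(\vec Y))=Y^*.
\]
Let $Y\in\A$ be any prefixpoint, and put $\vec c=h(Y,\vec Y)$. Then
$\theta^\circ(Y,\vec Y,\vec c)\subseteq Y$, whence
$\eta^\circ(\vec Y,\vec c)\subseteq Y$. Applying $h$ gives
$\Psi_{\vec Y}(\vec c)\leq\vec c$. Thus $h'(\vec Y)\leq\vec c$, and
$Y^*\subseteq\eta^\circ(\vec Y,\vec c)\subseteq Y$.

So $\mu x.\varphi$ satisfies~\eqref{e:nf} with $\eta$ and $h'$. The argument for
$\nu x.\varphi$ is the same with all orders reversed.
\end{proof}

\subsection{Failure of $\varphi_n$}\label{s:refute}

Interpret each letter of $P$ as the set of trees whose root carries it, and $x$
as $(\mu x.\gamma_n)^{\A}$. In this subsection a tree \emph{satisfies} a formula if
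it belongs to the value of that formula in $\A$. Every tree that satisfies
$\gamma_n$ satisfies $x$. The modalities have their Kripke meaning at all nodes
other than exits. At an exit with tag $v$, both $\Diamond\alpha$ and $\Box\alpha$
hold if all the trees $t_i(v)$ satisfy $\alpha$.

\begin{lemma}\label{l:cert}
Let $T$ be a tagged game with outcome $j$, in which every $e_j$-exit with answer
$b$ satisfies $E_b$. Then the root of $T$ satisfies $\Phi_j$.
\end{lemma}

\begin{proof}
From an or-node $u$, the prefix $\Box[g]\Box$ ranges over the and-nodes whose key
is $u$. If such a node differs from $u$ on $p_r$, its exit $\{e_1\}$ has answer
$1$. If it agrees with $u$ on $p_r$, its exit $\{e_0,p_r\}$ has answer $0$. So the
second conjunct of $\Phi_j$ holds at every or-node.

For $j=1$ we show by induction on height that every won or-node $u$ satisfies
$\Phi_1$. Take an open, won child $z$ of $u$. It satisfies $\Open$. The or-nodes
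among its children satisfy $g\wedge\Phi_1$, and hence $x$. So $z$ satisfies
$\Open\wedge[g]x$.

For $j=0$ we show in the same way that every or-node $u$ that is not won satisfies
$\Phi_0$. Let $z$ be a child of $u$. If $z$ is not open, it satisfies $\Shut$.
Otherwise some or-node among its children is not won. Then $z$ satisfies
$\neg g\wedge\langle g\rangle\Phi_0$, and hence $E_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:algebra}]
We show by induction on $m$ that, for $j=0,1$, every exit with tag $v^j_m$
satisfies $E_j$. All the trees $t_i(v^j_m)$ satisfy $g\wedge\Phi_j$. For $m=0$
this is seen directly, and for $m>0$ it follows from Lemma~\ref{l:cert} and the
induction hypothesis. If $j=0$, the exit therefore satisfies
$\neg g\wedge\langle g\rangle\Phi_0$, and hence $E_0$. If $j=1$, the trees
$t_i(v^1_m)$ satisfy $x$. They also satisfy $\Box[e_0]\bot$, since the child of
the root has no exits among its children. So the exit satisfies $E_1$.

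Let $c_j$ be the set of tags $v$ such that the exit carrying $\{e_1\}$ with tag $v$
satisfies $E_j$. The value of $E_j$ in $\A$ has the form $\psi^\circ(\vec d)$ with
$\vec d$ admissible. Whether this one-node tree lies in $\psi^\circ(\vec d)$
depends only on which components of $\vec d$ contain $v$. So $c_j$ is a Boolean
combination of these components, and is admissible. It contains every $v^j_m$, and
therefore it contains $w_0$.

Thus the exit carrying $\{e_1\}$ with tag $w_0$ satisfies $E_0\wedge E_1$, and
$\varphi_n$ fails in the $k$-algebra $\A$.
\end{proof}

\section{Completeness in exponential width}\label{s:upper}

We now prove Theorem~\ref{t:upper}. Let $\varphi$ be a sentence of width at most
$1$ and length $\ell$, and let $\Li=\Li_{2^\ell}$. Since negation preserves length,
it suffices to show that $\varphi$ is satisfiable if it is nonzero in $\Li$.

After deleting vacuous binders, every fixpoint subformula of $\varphi$ is a
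sentence. We may also assume that each variable is guarded, that is, it occurs in
the body of its binder only under a modality. Indeed, if $\theta_0$ and $\theta_1$
arise from a body $\theta$ by replacing the unguarded occurrences of $x$ by $\bot$
and $\top$, then $\theta=\theta_0\vee(x\wedge\theta_1)$ has the same prefixpoints
as $\theta_0$ and the same postfixpoints as $\theta_1$. Finally, we assume that no
variable is bound twice. None of these steps increases the length.

Let $\Sigma$ be the set of subformulas of $\varphi$, and let $\beta_x$ be the body
of the binder of $x$. For $s\in\Sigma$, let $s^*\in\Li$ be obtained by replacing the
free variable of $s$, if any, by the fixpoint sentence that binds it. For
$S\subseteq\Sigma$, put $S^*=\bigwedge_{s\in S}s^*$.

Call $s$ \emph{pending} if a $\mu$-variable is free in it. A set $H\subseteq\Sigma$
is \emph{saturated} if it contains both conjuncts of each of its pending
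conjunctions, a disjunct of each of its pending disjunctions, and $\beta_x$ for
each of its $\mu$-variables $x$. Unions of saturated sets are saturated. Let
$H_\Box$ be the set of $\alpha$ such that $\Box\alpha$ is a pending member of $H$,
and define $H_\Diamond$ likewise. With one variable $y_S$ for each
$S\subseteq\Sigma$, put
\[
\tau_H(\vec y)=H^*\wedge\Box y_{H_\Box}\wedge
\bigwedge_{\alpha\in H_\Diamond}\Diamond y_{H_\Box\cup\{\alpha\}},
\]
and consider the system
\begin{equation}\label{e:system}
y_\emptyset=\top,\qquad
y_S=\bigvee\{\tau_H(\vec y)\mid H\supseteq S\text{ saturated}\}
\quad(S\neq\emptyset).
\end{equation}
It has at most $2^\ell$ equations. By Lemma~\ref{l:alg} it has a least prefixpoint
$\vec b$ in $\Li$, which is a solution. Since $\tau_\emptyset(\vec b)=\top$, the
second equation holds of $\vec b$ for $S=\emptyset$ as well.

\begin{lemma}\label{l:subset}
$b_S=S^*$ for every $S\subseteq\Sigma$.
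\end{lemma}

\begin{proof}
Clearly $b_S\leq S^*$. We next show that
\begin{equation}\label{e:meet}
b_S\wedge b_{S'}\leq b_{S\cup S'}.
\end{equation}
Put $b'_S=\bigwedge_{S'}(b_{S'}\to b_{S\cup S'})$, so that
$b'_S\wedge b_{S'}\leq b_{S\cup S'}$. The laws $\Box u\wedge\Box v=\Box(u\wedge v)$
and $\Diamond u\wedge\Box v\leq\Diamond(u\wedge v)$ give
$\tau_H(\vec b')\wedge\tau_{H'}(\vec b)\leq\tau_{H\cup H'}(\vec b)$. Taking the join
over the saturated $H'\supseteq S'$, we obtain
$\tau_H(\vec b')\wedge b_{S'}\leq b_{S\cup S'}$ for every saturated $H\supseteq S$.
Also $b'_\emptyset=\top$. So $\vec b'$ is a prefixpoint of~\eqref{e:system}. Hence
$\vec b\leq\vec b'$, which is~\eqref{e:meet}.

If $s$ is pending with free variable $x$, let $\tilde s$ be its value for
$x=b_{\{x\}}$; otherwise let $\tilde s=s^*$. In both cases $\tilde s\leq s^*$. We
show $\tilde s\leq b_{\{s\}}$ by induction on $s$. This is trivial for a
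$\mu$-variable. If $s$ is not pending, then $\tilde s=\tau_{\{s\}}(\vec b)$. If $s$
is a pending modal formula, the induction hypothesis gives
$\tilde s\leq\tau_{\{s\}}(\vec b)$.

For the remaining cases, let $s$ be pending, and let $Q$ consist of both conjuncts
of $s$, or of one disjunct of $s$, or of $\beta_x$ if $s=x$. Then $Q^*\leq s^*$. So
adding $s$ to a saturated $H\supseteq Q$ preserves saturation and does not change
$\tau_H(\vec b)$. Hence $b_Q\leq b_{\{s\}}$. With~\eqref{e:meet}, this settles
conjunctions and disjunctions, and completes the induction.

For a $\mu$-variable $x$ we now have
$\tilde\beta_x\leq b_{\{\beta_x\}}\leq b_{\{x\}}$. As $x^*$ is a least prefixpoint,
$x^*=b_{\{x\}}$. Therefore $s^*=\tilde s\leq b_{\{s\}}$ for all $s$, and
$S^*\leq b_S$ follows from~\eqref{e:meet}.
\end{proof}

An \emph{atom} is a set $a_U=\{s\in\Sigma\mid s^*\in U\}$, where $U$ is an
ultrafilter of $\Li$. A \emph{state} is a pair $(a,S)$, with $a$ an atom and
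$S\subseteq a$. The states $(a,\emptyset)$ have \emph{rank} $0$. A state $(a,S)$ has
rank at most $i+1$ if there is a saturated $H$ with $S\subseteq H\subseteq a$ and,
for each $\Diamond\alpha\in a$, a state
\[
\big(a',\ H_\Box\cup(\{\alpha\}\cap H_\Diamond)\big)
\]
of rank at most $i$ such that $a'$ contains $\alpha$ and every $\alpha'$ with
$\Box\alpha'\in a$.

\begin{lemma}\label{l:rank}
Every state has a finite rank.
\end{lemma}

\begin{proof}
Let $d_S$ be the Boolean combination of the elements $s^*$ such that $d_S\in U$ iff
$(a_U,S)$ is a state of finite rank. Then $d_\emptyset=\top$ and $d_S\leq S^*$.

Suppose that $\tau_H(\vec d)\in U$ for a saturated $H\supseteq S$. Then
$H\subseteq a_U$. Let $\Diamond\alpha\in a_U$, and put
$S'=H_\Box\cup(\{\alpha\}\cap H_\Diamond)$. If $\alpha\in H_\Diamond$, then
$\Diamond d_{S'}\in U$ and $d_{S'}\leq\alpha^*$. Otherwise $\Box d_{S'}\in U$. In
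both cases $U$ contains
\[
\Diamond\Big(d_{S'}\wedge\alpha^*\wedge\bigwedge_{\Box\alpha'\in a_U}(\alpha')^*\Big).
\]
The element under the diamond is thus nonzero, and any ultrafilter containing it
provides the required atom $a'$. So $d_S\in U$.

This shows that $\vec d$ is a prefixpoint of~\eqref{e:system}. By
Lemma~\ref{l:subset}, $S^*=b_S\leq d_S$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We make the states into a Kripke model. A letter $p$ holds at $(a,S)$ iff $p\in a$.
For $S\neq\emptyset$, choose a set $H$ and states of smaller rank as in the
definition of rank, and take these states as the successors of $(a,S)$. The state
$(a,\emptyset)$ uses $H=a$ and has the same successors as $(a,a)$, or none if $a$ is
empty.

If $\varphi$ is nonzero in $\Li$, some atom $a$ contains it. Consider the usual
evaluation game for $\varphi$ at $(a,\emptyset)$. Verifier keeps the current formula
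inside the atom of the current state. At a diamond she takes the successor chosen
for it. At a pending disjunction that belongs to the current $H$, she takes a
disjunct in $H$. In this way she wins all finite plays.

Suppose that a play unfolds a $\mu$-variable infinitely often. Since fixpoint
subformulas are sentences, its formulas are all pending from some point on. By
guardedness it makes infinitely many modal moves. Ranks decrease as long as
$S\neq\emptyset$, so after that point the play reaches a state with $S=\emptyset$.
There $H$ is the whole atom, and so contains the current formula. From then on the
formula stays in $H$, and after each modal move it belongs to $S$. Thus $S$ is never
empty again, and ranks decrease forever, which is impossible. So Verifier wins, and
$\varphi$ is satisfiable.
\end{proof}

\end{document}
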